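# Per-Decision Weighting Is Instance Optimal up to a Horizon-Free Factor for Model-Free Inference in Sequentially Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In micro-randomized and other sequentially randomized trials, inverse probability weights can grow exponentially with the horizon. Per-decision weighting omits the weights that come after an outcome is settled. We ask how much any other method could gain over it. We consider trials with independent, identically distributed participants, finite-valued data and known randomization probabilities, and we require confidence statements to hold without a model for the responses. We construct a per-decision score for every linear causal estimand and prove that it is nearly optimal at every distribution. For an estimand in $[0,1]$, suppose some valid lower confidence bound, even one built from the true distribution, has expected shortfall $\epsilon$ with $n$ participants. Then a tuning-free per-decision bound has expected shortfall at most $87\epsilon$ with $n/\epsilon$ participants. The factor $1/\epsilon$ does not depend on the horizon, design or covariates, and no method has a worst-case factor of smaller order. We also treat vector estimands and determine the best attainable shortfall at every distribution up to universal constants. Under positivity and a lower bound on the two risks, a similar guarantee holds for causal excursion relative risks with overlapping outcome windows of any length.

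## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant many times in order to learn when a mobile health intervention works. Its usual target is a causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). For an outcome defined over a window of $\Delta$ decision points, this effect compares treating with not treating now, when no treatment follows within the window. Ordinary inverse probability weighting (IPW) multiplies one weight for each decision point in the window, so its variance can be exponential in $\Delta$.

Bao et al. (2023) observed that some of these weights are unnecessary. If the outcome records whether an event occurs in the window, weighting can stop at the first event. Precup et al. (2000) had proposed a related device for sums of rewards. Bao et al. reduced the variance further with a projection that uses outcome regressions. Their work leaves two questions. What is the per-decision estimator for a general outcome or contrast? And how much could a still better method gain?

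Asymptotic efficiency theory does not settle the second question. It fixes the window and lets the sample size grow, whereas in practice the largest weight may exceed the number of observations. Section 5 gives an example in which the efficient standard error is exponentially too large or exponentially too small, depending on the event rate.

Our main contribution is a finite-sample answer. We assume independent, identically distributed participants, finite-valued data and a known design, and we require coverage under every response distribution. The competitor is an oracle, which must meet the same coverage requirement but may use the true distribution to design its procedure.

1. Every linear estimand has a unique per-decision score. The scores of Precup et al. and Bao et al. are special cases (Theorem 1).
2. For an estimand in $[0,1]$, if the oracle reaches precision $\epsilon$ with $n$ participants, this score reaches precision $87\epsilon$ with $n/\epsilon$ participants. This holds at every distribution and horizon (Theorem 2). For bounded vector estimands, a larger horizon-free factor leaves only an arbitrarily small additive loss (Theorem 3).
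3. Up to universal constants, the oracle's precision is the larger of an influence function term and a per-decision term (Theorem 4).
4. The factor $1/\epsilon$ has the best possible order. If the truth is one of $K$ known candidates, the best worst-case factor at a fixed confidence level is of order $\min(\sqrt{\log K},1/\epsilon)$ (Theorem 5).
5. Under positivity and a lower bound on the two risks, the weights of Bao et al. give similarly optimal intervals for the excursion relative risk (Theorem 6).

The key intuition is that a per-decision score is a running total of nonnegative payments, and some permitted response always pays nothing. The score can therefore be frozen at any moment without leaving the model. If a large expected payment follows a rare history, freezing the score there changes the estimand while barely changing the data, and even the oracle must allow for this. On all other histories the expected remaining payment is moderate, which bounds the variance regardless of how many decision points remain.

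Several lines of work are related. Asymptotic efficiency under sequential randomization is studied by Murphy et al. (2001), Jiang and Li (2016) and, for excursion effects, Cheng et al. (2026). Liu et al. (2020) show that per-decision importance sampling need not reduce variance. Thomas et al. (2015) build valid bounds from nonnegative importance-weighted scores, and Waudby-Smith et al. (2024) add truncated regressions to such scores. For a single decision, Ma et al. (2021) obtain minimax and competitive guarantees. Mou et al. (2022) obtain instance-dependent bounds with a cost for learning the regression, a cost that goes back to Robins and Ritov (1997). Dang et al. (2023) give distribution-wise bounds for a mean, and Chatterjee and Diaconis (2018) determine the sample size of ordinary importance sampling.

Closest in aim is Wang (2026), who studies the optimal large-deviation exponent for certifying policy improvement from history-dependent logs. That work recovers the efficiency bound as a small-effect limit under uniform boundedness conditions. Our comparison holds at a fixed sample size with constants that do not depend on the weights. To our knowledge, no regression-free method was previously known to compete with the oracle uniformly in the horizon.

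We borrow several tools. Two-point lower bounds follow Donoho and Liu (1991) and Low (1997). Our stopping arguments adapt the energy inequality for increasing processes (Garsia, 1973) and the decomposition of Gundy (1968). Worst-case backward induction is standard; Alvarez and Ferrando (2026) use it for causal bounds. Finite-sample validity comes from Ming et al. (2026).

Section 2 gives the setting. Section 3 presents the per-decision bound, and Section 4 adds outcome regressions. Section 5 works through an example, Section 6 treats excursion effects, and Section 7 discusses limitations. Proofs are in the Supplementary Materials.

### 1.1 Motivating Example: Drink Less MRT

The Drink Less trial analyzed by Bao et al. followed 349 participants for 30 days and sent a daily notification with probability 0.6. For a 14-day window, the product of the future weights is $2.5^{13}\approx150{,}000$, while the trial has 10,470 decision points. A fully untreated window is unlikely to appear in the data. Windows in which the participant opens the app early are nevertheless informative. Theorem 6 compares the use that per-decision weights make of such windows with the best possible use of the whole data set.

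## 2. Definitions and Assumptions

### 2.1 Notation and Trial Data Structure

A participant's trajectory $(X_1,A_1,X_2,A_2,\ldots)$ alternates between responses $X_t$, which include covariates and outcomes, and treatments $A_t$. We relabel it $O=(O_1,\ldots,O_J)$. Let $\mathcal R$ be the set of response steps and $\mathcal A$ the set of randomization steps. A history $h$ is an initial segment of a trajectory, and $\mathcal F_k=\sigma(O_1,\ldots,O_k)$. Stopping times take values in $\{0,\ldots,J,\infty\}$, and sums over steps never go beyond $J$. Participants are independent and identically distributed.

**Assumption 1** (Known design). At a randomization step with history $h$, the treatment is drawn from a known distribution $p(\cdot\mid h)$ with finite support.

**Assumption 2** (Unrestricted responses). At a response step with history $h$, the response lies in a known finite nonempty set $\mathcal X(h)$. Its conditional distribution is unknown and unrestricted.

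We consider only histories made of permitted responses and treatments of positive probability. The model $\mathcal P$ consists of all distributions $Q$ with $Q(h,a)=p(a\mid h)Q(h)$ at every randomization step. It is convex and compact. No constant below depends on $J$ or on the sizes of the response sets.

### 2.2 Potential Outcomes and Linear Estimands

An estimand is *linear* if $\theta(P)=E_P\zeta(O)$ for a known function $\zeta$. Under consistency and sequential randomization, the mean potential outcome of any regime supported by the design is linear, with $\zeta$ the ordinary IPW score. Averages and differences of such means are also linear.

In an MRT, let $H_t$ be the history before $A_t\in\{0,1\}$, let $I_t$ indicate availability, and put $p_t=P(A_t=1\mid H_t)$. The response $X_{t+1}$ contains a binary sub-outcome $R_{t+1}$, and
$$Y_{t,\Delta}=\max(R_{t+1},\ldots,R_{t+\Delta}),\qquad 1\le t\le T.$$
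The trajectory ends with $X_{T+\Delta}$. For known indicators $\omega_t=\omega_t(H_t)\le I_t$, define
$$\theta_a=\frac1T\sum_{t=1}^TE\{\omega_tY_{t,\Delta}(\bar A_{t-1},a,\bar0_{\Delta-1})\},\qquad \beta=\log\frac{\theta_1}{\theta_0}.\tag{1}$$
The potential outcome follows the trial until $t-1$, receives $a$ at $t$, and receives no treatment afterwards. Taking $\omega_t=I_t$ gives the marginal effect, and $\omega_t=I_t1(S_t=s)$ gives the effect in a stratum of a moderator $S_t$. If that excursion effect is constant over time, it equals $\beta$. The next assumption is used only for statements about (1).

**Assumption 3** (MRT structure). For some $\tau>0$, $\tau\le p_t\le1-\tau$ when $I_t=1$, and $p_t=0$ otherwise. Both values of each sub-outcome are permitted after every history.

### 2.3 Valid Bounds and the Oracle Benchmark

Throughout, $0<\alpha\le1/4$ and
$$u_n=\frac{\log(1/\alpha)}{n}\le1.$$
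A statistic $\hat\theta$ is a *valid lower bound* if $Q\{\hat\theta>\theta(Q)\}\le\alpha$ for all $Q\in\mathcal P$. Its *shortfall* at $P$ is
$$\operatorname{sf}_P(\hat\theta)=E_P\{\theta(P)-\hat\theta\}_+.$$
The *oracle shortfall* $\varepsilon_n^*(P)$ is the infimum of $\operatorname{sf}_P$ over valid lower bounds based on $n$ participants. The infimum is taken separately for each $P$, so the oracle may use the true outcome regressions. Upper bounds are obtained by replacing $\theta$ with $-\theta$.

## 3. pd-LCB: A Confidence Bound Using Per-Decision Scores

Set $L_J=\zeta$ and work backward:
$$L_{k-1}(h)=\begin{cases}\min_{x\in\mathcal X(h)}L_k(h,x),&k\in\mathcal R,\\[2pt] \sum_ap(a\mid h)L_k(h,a),&k\in\mathcal A.\end{cases}\tag{2}$$
Thus $L_k$ is the smallest conditional mean of $\zeta$ that future responses can still produce. Define the *payment* $\pi_k=L_k-L_{k-1}$ for $k\in\mathcal R$, and $\pi_k=0$ otherwise. The *per-decision score* is
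$$\xi=L_0+\sum_k\pi_k.$$
Payments are nonnegative, and at each response step some *null response* has payment zero.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every linear estimand.*

*(a) $E_P\xi=\theta(P)$ for all $P\in\mathcal P$, and $L_0=\min_{\mathcal P}\theta$.*

*(b) Suppose $c+\sum_{k\in\mathcal R}\pi_k'(O_1,\ldots,O_k)$ is unbiased for $\theta$ on $\mathcal P$, with $\min_x\pi_k'(h,x)=0$ for all $h$. Then $c=L_0$ and $\pi_k'=\pi_k$. In particular, $\xi$ does not depend on the choice of $\zeta$.*

*(c) If $\eta(O)$ is unbiased on $\mathcal P$ and bounded below by a constant $f$, then $E_P(\xi-L_0)^2\le4E_P(\eta-f)^2$ for all $P\in\mathcal P$.*

For a deterministic regime, each payment is the current IP weight times the increase in the smallest outcome that remains possible. For a sum of nonnegative rewards, each of which may be zero, this is the score of Precup et al. (2000). For $\theta_a$ in (1), part (b) shows that the score is that of Bao et al. (2023):
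$$\xi^a=\frac1T\sum_{t=1}^T\omega_t\frac{1(A_t=a)}{p(a\mid H_t)}W_tY_{t,\Delta},\qquad W_t=\prod_{j=t+1}^{t+\Delta-1}\left\{\frac{1(A_j=0)}{1-p_j}\right\}^{1(R_{t+1}=\cdots=R_j=0)}.\tag{3}$$
Here $0^0=1$, and terms with $\omega_t=0$ are zero. Each window pays at its first event, and a response without an event is null. Recursion (2) also covers stochastic regimes and signed contrasts.

For observations $y_1,\ldots,y_N\ge f$, define
$$\operatorname{LB}_\alpha(y;f)=f+\sup_{c\ge0}\Big\{\alpha^{1/N}\prod_{i=1}^N(y_i-f+c)^{1/N}-c\Big\}.$$
This inverts the nonparametric likelihood ratio test of Wang and Zhao (2003). The per-decision lower confidence bound (pd-LCB) is $\hat\theta^{\rm pd}_N=\operatorname{LB}_\alpha(\xi;L_0)$, computed from the scores of $N$ participants.

**Theorem 2.** *Under Assumptions 1 and 2, pd-LCB is valid for every linear estimand. For every $P\in\mathcal P$ and $N\ge n$,*
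$$\operatorname{sf}_P(\hat\theta_N^{\rm pd})\le48\,\varepsilon_n^*(P)+39\sqrt{\{\theta(P)-L_0\}\,\varepsilon_n^*(P)\,\frac nN}.$$
*In particular, if $\theta$ takes values in $[0,1]$ and $\varepsilon_n^*(P)\le\epsilon\le1$, then $N\ge n/\epsilon$ gives shortfall at most $87\epsilon$.*

The constant-factor loss can be replaced by a small additive loss, and several estimands can be handled together. Let $\theta:\mathcal P\to\mathbb R^d$ be linear, with $\|\theta(Q)\|\le1$ on $\mathcal P$. For $0<\delta<1$, put
$$\Theta_{n,\delta}(P)=\{\theta(Q):Q\in\mathcal P,\ \operatorname{TV}(P,Q)\le\delta/n\},$$
where $\operatorname{TV}$ is total variation distance. Choose a $\delta$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le(3/\delta)^d$. Let $\hat\theta^v$ be pd-LCB for $v^\top\theta$ at level $\alpha/|\mathcal V|$, and define
$$\hat\Theta_N=\{z:\|z\|\le1,\ v^\top z\ge\hat\theta^v\text{ for all }v\in\mathcal V\}.$$

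**Theorem 3.** *Under Assumptions 1 and 2, the following hold for such an estimand at every $P\in\mathcal P$.*

*(a) Any confidence set based on $n$ participants with coverage $1-\alpha$ on $\mathcal P$ contains each given point of $\Theta_{n,\delta}(P)$ with probability at least $1-\alpha-\delta$.*

*(b) The set $\hat\Theta_N$ has coverage at least $1-\alpha$. If $N\ge n\delta^{-3}\log(|\mathcal V|/\alpha)$, then with probability at least $1-\alpha$ every point of $\hat\Theta_N$ lies within $8\delta$ of $\Theta_{n,\delta}(P)$.*

Thus, up to distance $8\delta$, per-decision weighting retains only values that no valid method could reliably exclude with $n$ participants.

**Remark 1.** *(Ordinary IPW has no such guarantee.)* Take $\theta_0$ with $T=1$, $\omega_1=1$ and $p_t=1/2$, and let the first sub-outcome always equal 1. The per-decision score is $2\cdot1(A_1=0)$ for every $\Delta$. The ordinary IPW scores are all zero with probability at least $1-N2^{-\Delta}$. They are also all zero when events never occur, so a valid bound using only those scores has shortfall at least $1-N2^{-\Delta}$.

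## 4. pd-LCB2: Reaching the Oracle Using Projection

The efficient influence function in $\mathcal P$ is obtained by projecting out the randomization steps:
$$\phi=\sum_{k\in\mathcal R}\{E_P(\zeta\mid\mathcal F_k)-E_P(\zeta\mid\mathcal F_{k-1})\}.$$
Define
$$s_n(P)=\inf\big\{s>0:E_P\min(u_n^2\phi^2/s^2,\,1)\le u_n\big\},$$
$$\kappa_n(P)=\max_\sigma\ \min\Big\{1,\frac{u_n}{P(\sigma<\infty)}\Big\}\,E_P\sum_{k\ge\sigma}\pi_k,$$
where the maximum is over stopping times with $P(\sigma<\infty)>0$. The first quantity is a truncated version of $\sqrt{u_n\operatorname{Var}\phi}$ and never exceeds it. The second is the largest expected payment that can follow a possibly randomized stopping event of probability at most $u_n$. Put $r_n(P)=\max\{s_n(P),\kappa_n(P)\}$.

**Theorem 4.** *Under Assumptions 1 and 2, for every linear estimand and every $P\in\mathcal P$,*
$$\frac{r_n(P)}{120}\le\varepsilon_n^*(P)\le720\,r_n(P).$$

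For a fixed trial and large $n$, $s_n=\sqrt{u_n\operatorname{Var}\phi}$ and $\kappa_n=O(1/n)$, so the classical rate is recovered. For long windows, $\kappa_n$ can dominate.

The upper bound comes from a capped version of the projection. Write
$$\Psi_k=E_P\Big(\sum_{j\ge k}\pi_j\ \Big|\ \mathcal F_k\Big)$$
for the expected remaining payment, so that $\Psi_0=\theta(P)-L_0$. A *working model* $g$ specifies a nonnegative guess $g_k(O_1,\ldots,O_k)$ of $\Psi_k$ for each $k\in\{0\}\cup\mathcal A$. Given a cap $B>0$, let $\bar g_k=\min(g_k,B)$ and
$$c_k(h,a)=\bar g_k(h,a)-\sum_{a'}p(a'\mid h)\bar g_k(h,a')\qquad(k\in\mathcal A),$$
with $c_k=0$ at other steps. Let $\rho$ be the first $k$ at which $|\sum_{j\le k}(\pi_j-c_j)|>8B$. Define the adjusted score and its loss by
$$\eta=\xi-\sum_{k\le\rho}c_k,\qquad \ell=\begin{cases}\min\{(\eta-L_0-\bar g_0)^2/B^2,\,1\},&\rho=\infty,\\1,&\rho<\infty.\end{cases}\tag{4}$$
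The error of the working model is measured by
$$\mathcal E_B(g)=(\Psi_0-\bar g_0)^2+\sum_{k\in\mathcal A}E_P\operatorname{Var}\{\min(\Psi_k,B)-\bar g_k\mid\mathcal F_{k-1}\}.$$

> **Algorithm 1: The pd-LCB2 bound.** The inputs are a cap $B$, working models $g^1,\ldots,g^K$, and an even number $N$ of participants.
>
> **Step 1.** On the first half of the sample, select the model with the smallest average loss $\ell$.
>
> **Step 2.** On the second half, compute the scores $\eta$ of that model and report $\operatorname{LB}_\alpha(\eta;L_0-9B)$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every linear estimand and any working models, pd-LCB2 is valid. If $N\ge2n$, $B=\epsilon/u_n$ and $r_n(P)\le\epsilon$, its shortfall at $P$ is at most*
$$C\Big\{\epsilon+\epsilon\frac nN\sqrt{\log K}+\sqrt{u_N\min_j\mathcal E_B(g^j)}\Big\},$$
*where $C$ is a universal constant.*

*(b) Let $0<\epsilon\le1$, and let $K\ge2$ and $M\ge1$ be integers. There are an MRT with estimand $\theta_0$, a sample size $n$, and at most $K$ distributions, each with $r_n(P)\le\epsilon$, such that every valid lower bound based on $Mn$ participants has shortfall at least*
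$$c_\alpha\min\big\{\epsilon\sqrt{\log K}/M,\ \sqrt{\epsilon/M}\big\}$$
*at one of them. Here $c_\alpha>0$ depends only on $\alpha$.*

**Remark 2.** *(The value of an outcome model.)* Fix $\alpha$ and consider estimands in $[0,1]$. Suppose a procedure must be valid on $\mathcal P$ and must match oracle precision $\epsilon$, up to a constant, at $K$ specified distributions. Theorems 2, 4 and 5 show that the required worst-case increase in sample size is of order $\min(\sqrt{\log K},1/\epsilon)$. For a rich family of distributions, pd-LCB therefore has the best possible order of guarantee without fitting any regression.

## 5. Analytic Example

Consider the setting that Bao et al. (2023) use for their relative efficiency calculation. Here $T=1$, participants are always available, $p_t=p$, and the sub-outcomes are independent Bernoulli($q$) variables unaffected by treatment, with $0<p,q<1$. The estimand is $\theta_0$, with $\omega_1=1$.

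Write $\bar p=1-p$ and $\bar q=1-q$, and let $k_n$ be the smallest integer with $(\bar p\bar q)^{k_n}\le u_n/2$. Supplementary Material G shows that, for every $\Delta>k_n$,
$$\varepsilon_n^*(P)\asymp u_n^{\gamma}\quad\text{with }\gamma=\frac{\log\bar q}{\log(\bar p\bar q)},\qquad\text{whereas}\qquad\operatorname{Var}\phi\asymp(\bar q/\bar p)^\Delta.\tag{5}$$
The constants depend only on $p$ and $q$.

Once the window exceeds $k_n$, which is logarithmic in $n$, the order of attainable precision no longer depends on its length. The efficient variance instead diverges exponentially if $p>q$ and vanishes exponentially if $p<q$.

## 6. Application: Causal Excursion Effects

Theorem 3 applies to $(\theta_0,\theta_1)/\sqrt2$, but it requires solving (2) for signed combinations of overlapping windows. We now show that the closed-form weights (3) suffice for two-sided inference on $\beta$.

The nonnegative score
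$$\bar\xi^a=\frac1T\sum_{t=1}^T\Big\{1-\omega_t+\omega_t\frac{1(A_t=a)}{p(a\mid H_t)}W_t(1-Y_{t,\Delta})\Big\}$$
has mean $1-\theta_a$, because $W_t$ has conditional mean one given $(H_t,A_t)$. Let $\hat C_N$ be the set of values $\log(z_1/z_0)$ with $z_a>0$ and
$$\operatorname{LB}_{\alpha/4}(\xi^a;0)\le z_a\le1-\operatorname{LB}_{\alpha/4}(\bar\xi^a;0),\qquad a=0,1.$$

Intervals for a log ratio can be unbounded, so we use the capped length $\operatorname{len}_P(C)=E_P\min(1,|C|)$. Let $\mathcal L_n^*(P)$ be its infimum over intervals based on $n$ participants that have coverage $1-\alpha$ at every $Q\in\mathcal P$ with $\theta_0(Q),\theta_1(Q)>0$.

Just after $A_v$ is drawn, call window $t$ *open* if $\omega_t=1$, $t\le v\le t+\Delta-1$, and $R_j=A_j=0$ for all $t<j\le v$. Its current weight and the pooled open weight are
$$w_{t,v}=\frac1{p(A_t\mid H_t)}\prod_{j=t+1}^v\frac1{1-p_j},\qquad D_v=\frac1T\sum_{t\text{ open}}w_{t,v}.$$
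Let $v_B$ be the first $v$ with $D_v>B$, and put $\mu(B)=E_P\{D_{v_B}1(v_B<\infty)\}$.

**Theorem 6.** *Suppose Assumptions 1–3 hold, $\theta_0(P),\theta_1(P)\ge\theta_{\min}>0$, and $N\ge n$. Then $\hat C_N$ has coverage at least $1-\alpha$, and for every $B\ge5/(\tau\theta_{\min})$,*
$$\mathcal L_n^*(P)\ge\frac\tau{384}\min\{\mu(B),u_nB\},\qquad \operatorname{len}_P(\hat C_N)\le\frac{704}{\theta_{\min}}\big\{\mu(B)+\sqrt{u_NB}\big\}.$$
*Consequently, with $C$ depending only on $\tau$ and $\theta_{\min}$,*
$$\operatorname{len}_P(\hat C_N)\le C\Big\{\mathcal L_n^*(P)+\sqrt{\mathcal L_n^*(P)\,n/N}+\sqrt{u_N}\Big\}.$$

**Remark 3.** *(When a long-window effect can be learned.)* Consider any sequence of trials with $n\to\infty$ and fixed $\alpha$, $\tau$ and $\theta_{\min}$. The window length, trial length, carryover and distribution may change arbitrarily. Taking $N=n$ shows that some valid intervals for $\beta$ shrink to zero in probability if and only if the per-decision intervals do.

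## 7. Discussion

Per-decision weighting was introduced as a way to reduce variance for particular outcomes. We have shown that it is defined for every linear estimand and comes within a horizon-free factor of the limit of model-free inference. When its sample size for a fixed precision grows exponentially with the window, no outcome regression can deliver a constant-factor better precision at subexponential cost.

The results have limitations. The lower bounds concern procedures valid on all of $\mathcal P$. Procedures that rely on a Markov property, limited carryover or an effect model that is exactly constant over time are not bound by them. The design must be known, and we have treated only finite-valued data. Recursion (2) can be expensive for complicated estimands, although Section 6 does not need it. Finally, the constants are not optimized, and we have not studied numerical performance. At moderate horizons, the constant-factor gains from projection reported by Bao et al. remain valuable.

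# Supplementary Materials

Expectations are under $P$ unless indicated otherwise. We abbreviate $u=u_n$ and $\kappa=\kappa_n(P)$.

## A. Proof of Theorem 1

(a) We have $\zeta-\xi=\sum_{k\in\mathcal A}(L_k-L_{k-1})$. By (2), each summand has conditional mean zero given $\mathcal F_{k-1}$ under every distribution in $\mathcal P$. Hence $\xi$ is unbiased. Also $\xi\ge L_0$, with equality when all responses are null.

(b) For a history $h$, let $h_j$ denote its prefixes and $p(h)$ the product of the treatment probabilities along it. Let $\underline\theta(h)$ be the minimum of $\theta$ over distributions with $Q(h)=p(h)$, that is, those which produce the responses in $h$ with certainty. Nonnegativity of the payments gives
$$\theta(Q)\ge c+\sum_{j\in\mathcal R,\ j\le|h|}p(h_j)\pi'_j(h_j)$$
for such $Q$. Equality holds if $Q$ chooses a zero of $\pi'$ at all other response histories. Thus $c=\underline\theta(\varnothing)$ and
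$$\pi_k'(h,x)=\{\underline\theta(h,x)-\underline\theta(h)\}/p(h).$$
These expressions depend only on $\theta$, and they apply equally to $L_0$ and $\pi$.

(c) By (b) we may take $\zeta=\eta$, so that $L_k\ge f$ for all $k$. For $k\in\mathcal R$, the argument in (a) gives $\Psi_k=E(\eta\mid\mathcal F_k)-L_{k-1}\le E(\eta-f\mid\mathcal F_k)$. Therefore
$$E(\xi-L_0)^2\le2E\sum_k\pi_k\sum_{j\ge k}\pi_j=2E\sum_k\pi_k\Psi_k\le2E\{(\xi-L_0)(\eta-f)\}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## B. Preliminary Lemmas

**Lemma 1** (Bounds for a mean). *Let $y_1,\ldots,y_N$ be independent copies of a bounded variable $y\ge f$. Then $P\{\operatorname{LB}_\alpha(y;f)>Ey\}\le\alpha$. If $y=U+V$, $b>0$ and $b\ge Ey-f$, then*
$$E\{Ey-\operatorname{LB}_\alpha(y;f)\}_+\le3u_Nb+4\operatorname{Var}(U)/b+4E|V|.$$

*Proof.* We use Theorem 3.3 of Ming et al. (2026): independent nonnegative variables $Z_i$ with means at most one satisfy
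$$P\Big\{\sup_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda Z_i)\ge1/\alpha\Big\}\le\alpha.$$
Put $m=Ey-f$. If $m=0$, the bound equals $f$ almost surely. Otherwise $\operatorname{LB}_\alpha>Ey$ implies $\prod_i\{(y_i-f+c)/(m+c)\}>1/\alpha$ for some $c\ge0$. This is contained in the displayed event, with $Z_i=(y_i-f)/m$ and $\lambda=m/(m+c)$.

For the second claim, put $z=y-Ey\ge-b$, $z'=\min(z,b)$ and $v=E(z')^2$. Take $c=2b-m$, and use $e^x\ge1+x$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. With bars denoting sample means,
$$\operatorname{LB}_\alpha-Ey\ge2b\,\overline{\log\{1+z/(2b)\}}-2bu_N\ge\overline{z'}-\overline{(z')^2}/(2b)-2bu_N.$$
Moreover,
$$E(-\overline{z'})_+\le E(z-b)_++\sqrt{v/N}\le E(z-b)_++v/(2b)+b/(2N).$$
The shortfall is therefore at most $3u_Nb+v/b+E(z-b)_+=3u_Nb+E\psi(z)$, where $\psi(x)=\min(x^2/b,|x|)$. Considering which of $|x|$ and $|x'|$ is larger shows that $\psi(x+x')\le4x^2/b+2|x'|$. Apply this with $x=U-EU$ and $x'=V-EV$. ∎

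**Lemma 2** (Indistinguishable distributions). *Call $Q\in\mathcal P$ close to $P$ if $\sum_o\{P(o)-Q(o)\}^2/Q(o)\le u/3$.*

*(a) If $Q$ is close to $P$, every event of $Q^n$-probability at least $1-\alpha$ has $P^n$-probability at least $1/3$. In particular, $\varepsilon_n^*(P)\ge\{\theta(P)-\theta(Q)\}/3$.*

*(b) If $P'\in\mathcal P$, $\operatorname{TV}(P,P')\le q$ and $\lambda=\frac14\min(1,u/q)$, then $(1-\lambda)P+\lambda P'$ is close to $P$.*

*Proof.* (a) By Cauchy–Schwarz, the complementary event has $P^n$-probability at most $\{\alpha(1+u/3)^n\}^{1/2}\le\alpha^{1/3}<2/3$. Apply this to $\{\hat\theta\le\theta(Q)\}$.

(b) The mixture $Q$ satisfies $Q\ge3P/4$ and $\operatorname{TV}(P,Q)\le u/4$. A summand is at most $Q(o)-P(o)$ where $Q>P$, and at most $\{P(o)-Q(o)\}/3$ elsewhere. The sum is at most $\frac43\cdot\frac u4$. ∎

**Lemma 3** (Freezing). *For every stopping time $\sigma$, there is $P^\sigma\in\mathcal P$ with*
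$$\operatorname{TV}(P,P^\sigma)\le P(\sigma<\infty),\qquad\theta(P^\sigma)=L_0+E\sum_{k<\sigma}\pi_k.$$
*Consequently, $\varepsilon_n^*(P)\ge\kappa/12$.*

*Proof.* Generate a trajectory from $P$ step by step until $\sigma$. If $\sigma$ is a response step, replace that response by a null response. Thereafter use null responses and draw treatments from the design.

Given everything generated before it, each treatment has distribution $p(\cdot\mid h)$ at the recorded history $h$. So the recorded trajectory has a distribution in $\mathcal P$. It is unchanged when $\sigma=\infty$, and its payments vanish from $\sigma$ onward. The last claim follows by applying Lemma 2 with $P'=P^\sigma$ and maximizing over $\sigma$. ∎

**Lemma 4** (Energy inequality). *Let $(\pi_k)$ be any nonnegative adapted sequence. Let $\sigma$ be a stopping time such that $E(\sum_{j\ge k}\pi_j\mid\mathcal F_k)\le B$ on $\{k<\sigma\}$. For any stopping time $\rho$, the sum $U_\rho=\sum_{\rho\le k<\sigma}\pi_k$ satisfies*
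$$EU_\rho\le B\,P(\rho<\infty),\qquad EU_\rho^2\le2B\,EU_\rho.$$

*Proof.* For each fixed $k$, $E(U_k\mid\mathcal F_k)\le B$. Summing over the events $\{\rho=k\}$ gives the first bound. For the second, use $U_\rho^2\le2\sum_k1(\rho\le k<\sigma)\pi_kU_k$ and condition the $k$th term on $\mathcal F_k$. ∎

**Lemma 5** (Splitting the score). *Let $B>0$ and $B\ge\kappa/u$. Let $\sigma_B$ be the first $k$ with $\Psi_k>B$, and put $V=\sum_{k\ge\sigma_B}\pi_k$. Then*
$$\Psi_0\le B,\qquad EV\le\kappa,\qquad P(\sigma_B<\infty)\le\kappa/B.$$

*Proof.* Taking $\sigma=0$ in the definition of $\kappa$ gives $\kappa\ge u\Psi_0$. Let $q=P(\sigma_B<\infty)$ and assume $q>0$. Then $EV=E\{\Psi_{\sigma_B}1(\sigma_B<\infty)\}>Bq$. If $q\ge u$, we would have $\kappa\ge(u/q)EV>uB$, a contradiction. Hence $q<u$, and $Bq<EV\le\kappa$. ∎

## C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Validity follows from Theorem 1 and Lemma 1. If $\Psi_0=0$, the shortfall is zero because $\hat\theta_N^{\rm pd}\ge L_0$. Otherwise take $B=\kappa/u>0$. Lemmas 4 and 5, with $\sigma=\sigma_B$, give
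$$\xi=L_0+U_0+V,\qquad EU_0^2\le2B\Psi_0,\qquad EV\le\kappa.$$
Apply Lemma 1 with $b=\sqrt{B\Psi_0/u_N}\ge\Psi_0$. The shortfall is at most
$$11\sqrt{u_NB\Psi_0}+4\kappa=11\sqrt{\Psi_0\,\kappa\,n/N}+4\kappa.$$
Now use $\kappa\le12\varepsilon_n^*(P)$ from Lemma 3. ∎

**Proof of Theorem 3.** Part (a) holds because $\operatorname{TV}(P^n,Q^n)\le n\operatorname{TV}(P,Q)\le\delta$. Coverage in (b) follows from a union bound.

Fix $v\in\mathcal V$, and let $\xi$ and $L_0$ belong to the estimand $v^\top\theta$. Then $E(\xi-L_0)\le2$. Put $x=2n/\delta$ and $y=\min(\xi-L_0,x)$. Let $\sigma$ be the first step at which the accumulated payments exceed $x$. Markov's inequality gives $P(\sigma<\infty)\le\delta/n$. By Lemma 3, the point $z_v=\theta(P^\sigma)$ lies in $\Theta_{n,\delta}(P)$ and satisfies
$$v^\top z_v\le L_0+Ey.$$

Let $u'=\log(|\mathcal V|/\alpha)/N\le\delta^3/n$. The bound $\operatorname{LB}$ is nondecreasing in each observation. Taking $c=x/\delta$ and using $\log(1+t)\ge(1-\delta/2)t$ for $0\le t\le\delta$, we obtain
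$$\hat\theta^v-L_0\ge c\,\overline{\log(1+y/c)}-cu'\ge(1-\delta/2)\bar y-2\delta.$$
Since $y\ge0$, we have $Ee^{-\lambda y}\le\exp(-\lambda Ey+\lambda^2Ey^2/2)$ for $\lambda\ge0$. Also $Ey^2\le2x$. Chernoff's bound shows that, with probability at least $1-\alpha/|\mathcal V|$,
$$\bar y\ge Ey-\sqrt{4u'x}\ge Ey-3\delta.$$
As $Ey\le2$, it follows that with probability at least $1-\alpha$,
$$\hat\theta^v\ge v^\top z_v-6\delta\qquad\text{for all }v\in\mathcal V.$$

On this event, let $z\in\hat\Theta_N$ be at distance $D>0$ from the compact convex set $\Theta_{n,\delta}(P)$. There is a unit vector $v_0$ with $v_0^\top(z'-z)\ge D$ for all $z'$ in that set. Choose $v\in\mathcal V$ within $\delta$ of $v_0$. Since $\|z_v-z\|\le2$,
$$D-2\delta\le v^\top(z_v-z)\le6\delta.\qquad∎$$

## D. Proof of Theorem 4

Subtract a constant so that $L_0=0$. Fix $B>0$ with $B\ge\kappa/u$, and define the martingale differences
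$$e_k=\Psi_k-E(\Psi_k\mid\mathcal F_{k-1}),\qquad\bar e_k=\min(\Psi_k,B)-E\{\min(\Psi_k,B)\mid\mathcal F_{k-1}\}.$$
The $e_k$ are the increments of $E(\xi\mid\mathcal F_k)$. Since $\zeta-\xi$ has martingale increments only at randomization steps, $\phi=\sum_{k\in\mathcal R}e_k$.

Let $\Lambda=\sum_{1\le k\le\sigma_B}|e_k-\bar e_k|$. The difference $e_k-\bar e_k$ is the conditionally centered version of $(\Psi_k-B)_+$, and $\{k\le\sigma_B\}\in\mathcal F_{k-1}$. Lemma 5 therefore gives
$$E\Lambda\le2E\{(\Psi_{\sigma_B}-B)1(\sigma_B<\infty)\}\le2\kappa.\tag{D.1}$$

### D.1 Lower bound

If $s_n\le10\kappa$, Lemma 3 proves the claim. Otherwise set $B=s_n/u$. By continuity in the definition of $s_n$, $E\min(\phi^2,B^2)=uB^2$.

Stop the martingale $\sum_{j\le k,\,j\in\mathcal R}\bar e_j$ when its absolute value first exceeds $B$, and call its final value $Z$. Then $|Z|\le2B$. Put $v=EZ^2$. The functions $\min(\Psi_k,B)$ and $(\Psi_k-B)_+$ are both nondecreasing in $\Psi_k$, so their conditional covariance is nonnegative. Thus $E(\bar e_ke_k\mid\mathcal F_{k-1})\ge E(\bar e_k^2\mid\mathcal F_{k-1})$, and summing up to the stopping time gives $E(Z\xi)\ge v$.

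Next,
$$\min(\phi^2,B^2)\le2Z^2+2B\Lambda+B^21(\sigma_B<\infty).$$
This is immediate if $\sigma_B<\infty$, $|Z|>B$ or $\Lambda>B$. In the remaining case the martingale was never stopped and $|\phi|\le|Z|+\Lambda$. Taking expectations gives $uB^2\le2v+5B\kappa$. Since $\kappa\le uB/10$, we get $v\ge uB^2/4$.

Let $t=\frac18\sqrt{u/v}\le1/(4B)$ and $dQ=(1-tZ)\,dP$. The density is at least $1/2$, and the density process does not change at randomization steps, so $Q\in\mathcal P$. The divergence in Lemma 2 is at most $2t^2v=u/32$. Finally,
$$\theta(P)-\theta(Q)=tE(Z\xi)\ge tv\ge s_n/16.$$
Lemma 2 gives $\varepsilon_n^*(P)\ge s_n/48$.

### D.2 Upper bound

Write $\eta_k=\sum_{j\le k}(\pi_j-c_j)$.

**Lemma 6.** *For any working model and any cap $B>0$, the score $\eta$ in (4) is unbiased on $\mathcal P$, and $\eta\ge-9B$. If $B\ge\kappa/u$ and $b\ge10B$, the bound $\operatorname{LB}_\alpha(\eta;-9B)$ from $m$ participants has shortfall at most*
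$$3u_mb+488B^2E\ell/b+4\kappa.$$

*Proof.* The $c_k$ are martingale differences under every distribution in $\mathcal P$, so optional stopping gives unbiasedness. If $\rho=\infty$, then $|\eta|\le8B$. Otherwise
$$\eta=\eta_{\rho-1}-c_\rho+\sum_{k\ge\rho}\pi_k,\qquad|\eta_{\rho-1}|\le8B,\quad|c_\rho|\le B.$$
This proves $\eta\ge-9B$.

Define $U=|\eta-\bar g_0|$ on $\{\rho=\infty\}$ and $U=10B+U_\rho$ otherwise, with $U_\rho$ as in Lemma 4 for $\sigma=\sigma_B$. Then $|\eta-\bar g_0|\le U+V$. On $\{\rho=\infty\}$ we have $U\le9B$, so $U^2\le81B^2\ell$. Lemma 4 gives
$$E\{U^21(\rho<\infty)\}\le(100+20+2)B^2P(\rho<\infty).$$
Hence $EU^2\le122B^2E\ell$. Split $\eta-\bar g_0$ into its truncation to $[-U,U]$ and a remainder of absolute value at most $V$. Lemma 1 applies because $E\eta+9B\le10B\le b$. ∎

**Lemma 7.** *If $B\ge r_n(P)/u$, then $E\ell\le14u+4\mathcal E_B(g)/B^2$.*

*Proof.* Define
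$$\phi_k=\sum_{j\le k,\,j\in\mathcal R}e_j,\qquad G_k=E\Big(\sum_{j>k}\pi_j\Big|\mathcal F_k\Big),\qquad\Gamma_k=\Psi_0-\bar g_0+\sum_{j\le k,\,j\in\mathcal A}(\bar e_j-c_j).$$
Then $0\le G_k\le\Psi_k$, and $\Gamma$ is a martingale with $E\Gamma_J^2=\mathcal E_B(g)$. Expanding $E(\xi\mid\mathcal F_k)$ gives
$$\eta_k=\bar g_0-G_k+\phi_k+\Gamma_k+\sum_{j\le k,\,j\in\mathcal A}(e_j-\bar e_j).\tag{D.2}$$

We use the inequality of Burkholder (1979): if $f$ is a martingale and $f'$ is its transform by predictable multipliers in $[-1,1]$, then $xP(\max_k|f'_k|\ge x)\le2\max_kE|f_k|$.

Let $\nu$ be the first $k<\sigma_B$ with $|\phi_k|>5B$. Given $\mathcal F_\nu$, the process $E(\sum_{j>\nu}\pi_j\mid\mathcal F_k)$, $k\ge\nu$, is a nonnegative martingale with mean $G_\nu\le B$. The variable $\phi-\phi_\nu$ is the final value of its transform by $1(k\in\mathcal R)$. So $|\phi-\phi_\nu|<4B$ with conditional probability at least $1/2$. Since $B\ge s_n/u$, we have $E\min(\phi^2/B^2,1)\le u$. Therefore
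$$P(\nu<\infty)\le2P(|\phi|>B)\le2u.$$

Consider the event
$$\{\sigma_B<\infty\}\cup\{\nu<\infty\}\cup\{\Lambda>B\}\cup\{\max_k|\Gamma_k|>B\}.$$
By Lemma 5, (D.1) and Doob's inequality, its probability is at most $5u+\mathcal E_B(g)/B^2$. Off this event, (D.2) gives $|\eta_k|\le8B$ for all $k$, so $\rho=\infty$. Taking $k=J$ then yields
$$\ell\le3\min(\phi^2/B^2,1)+3\Lambda/B+3\Gamma_J^2/B^2.$$
The right side has mean at most $9u+3\mathcal E_B(g)/B^2$. Since $\ell\le1$ everywhere, the result follows. ∎

To finish the proof of Theorem 4, note that $r_n=0$ forces $\Psi_0=0$, and the constant bound $L_0$ then has zero shortfall. Otherwise take $B=r_n/u$. Set $g_k=\Psi_k$ on histories of positive $P$-probability and $g_k=0$ elsewhere, so that $\mathcal E_B(g)=0$. The resulting bound is valid by Lemmas 1 and 6. Lemmas 6 and 7, with $m=n$ and $b=10B$, bound its shortfall by $(30+48.8\cdot14+4)r_n\le720r_n$. ∎

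## E. Proof of Theorem 5

(a) Validity follows from Lemmas 1 and 6, conditionally on the first half of the sample. Put $m=N/2$. Let $\lambda_j$ and $\hat\lambda_j$ be the expected and average losses of model $j$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $E\exp\{m(\lambda_j/2-\hat\lambda_j)\}\le1$. Jensen's inequality gives $E\max_j(\lambda_j/2-\hat\lambda_j)\le(\log K)/m$. By Lemma 7, the selected model $\hat\jmath$ satisfies
$$E\lambda_{\hat\jmath}\le2\min_j\lambda_j+\frac{2\log K}m\le\bar\lambda:=28u+\frac{8\min_j\mathcal E_B(g^j)}{B^2}+\frac{2\log K}m.$$
Apply Lemma 6 conditionally, with $b=10B+13B\sqrt{\bar\lambda/u_m}$. Since $u_mB\le\epsilon$, the shortfall is at most $34\epsilon+77B\sqrt{u_m\bar\lambda}$. Substituting $B=\epsilon/u$ and using $\log(1/\alpha)\ge1$ proves the claim.

(b) Choose $\Delta\ge1$ with $w=2^\Delta\ge1/\epsilon$. Put
$$n=\lceil w\log(1/\alpha)/\epsilon\rceil,\qquad N=Mn,\qquad m=\min\{\lfloor\log_2K\rfloor,\lfloor N/w\rfloor\}\ge1.$$
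Take $T=1$, $\omega_1=1$ and $p_t=1/2$. A baseline covariate takes each value $j\in\{1,\ldots,m\}$ with probability $q=w/(8N)$, and the value $0$ otherwise.

For $b\in\{0,1\}^m$, with $b_0=0$, define $P_b$ as follows. All sub-outcomes are zero, except that $R_{\Delta+1}=b_j$ for a participant with covariate $j$ who receives no treatment. Then $\theta_0(P_b)=q\sum_jb_j$. Since $\xi\le w$, we have $\kappa\le uw\le\epsilon$. The only random response is the baseline covariate, so $|\phi|\le1$ and $s_n\le\sqrt u\le\epsilon$.

Give $b$ the uniform prior. Bit $j$ is revealed only by an untreated participant with covariate $j$, which happens with probability at most $Nq/w=1/8$. With probability at least $3/4$, the number $m'$ of unrevealed bits is at least $m/2$. Given the data, $\theta_0$ equals its posterior mean $\bar\theta$ plus $q/2$ times a sum of $m'$ independent signs.

If $\hat\theta>\bar\theta$, the posterior probability of noncoverage is at least $1/2$. Validity therefore implies that $\hat\theta>\bar\theta$ has probability at most $2\alpha\le1/2$. So, with probability at least $1/4$, both $\hat\theta\le\bar\theta$ and $m'\ge m/2$ hold.

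By Hölder's inequality and its first two even moments, a sum of $m'$ signs has mean absolute value at least $\sqrt{m'/3}$. On the event just described, the posterior shortfall is thus at least $(q/4)\sqrt{m/6}\ge q\sqrt m/10$. Some $P_b$ consequently has shortfall at least $w\sqrt m/(320N)$. Finally, use $m\ge\frac12\min(\log K,N/w)$ and $w/N\ge\epsilon/\{2M\log(1/\alpha)\}$. ∎

## F. Proof of Theorem 6

Coverage follows from Lemma 1 and a union bound. Let $\sigma$ be the step at which $A_{v_B}$ is drawn, with $\sigma=\infty$ if $v_B=\infty$.

**Upper bound.** Each of the four scores is a sum of nonnegative payments and has mean at most one. A window pays into $\xi^a$ at its first event, and into $\bar\xi^a$ at its end. The term $(1-\omega_t)/T$ is paid when $X_t$ is recorded.

Future weight factors have conditional mean one. So an open window has expected remaining payment at most $w_{t,v}/T$, and the windows after $v$ together have at most one. The expected remaining payment is therefore at most $D_v+1$ at steps $A_v$ and $X_{v+1}$, and at most one before $A_1$.

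Since $B\ge1$, this quantity is at most $2B$ before $\sigma$. By Lemma 4, the total paid before $\sigma$ has second moment at most $4B$. The total paid from $\sigma$ onward has mean at most $2\mu(B)$. Apply Lemma 1 at level $\alpha/4$, with $b=\sqrt{B/u_N}\ge1$ and $\log(4/\alpha)/N\le2u_N$. Each of the four bounds has shortfall at most $22\sqrt{u_NB}+8\mu(B)$.

Let $\Sigma$ be the sum of the four realized shortfalls. Every permitted $z_a$ is within $\Sigma$ of $\theta_a$. If $\Sigma\le\theta_{\min}/2$, then $|\log z_a-\log\theta_a|\le2\Sigma/\theta_{\min}$. In all cases, therefore, $\min(1,|\hat C_N|)\le8\Sigma/\theta_{\min}$. Taking expectations proves the upper bound.

**Lower bound.** Assume $\mu(B)>0$. List the windows open at $v=v_B$ as $t_0<t_1<\cdots$. The weight of $t_i$ contains every factor in the weight of $t_{i+1}$, together with $1/p(A_{t_i}\mid H_{t_i})\ge1/(1-\tau)$. Summing a geometric series gives
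$$w_{t_0,v}/T\ge\tau D_v.$$
Choose $a$ so that the event $F=\{v_B<\infty,\ A_{t_0}=a\}$ satisfies $\mu_a:=E(D_{v_B}1_F)\ge\mu(B)/2$. Put $q=P(F)\le\mu_a/B$.

Define $P^+$ and $P^-$ by changing $P$ only after $\sigma$ on $F$. Future sub-outcomes are zero before time $t_0+\Delta$ and one after it. At time $t_0+\Delta$, the sub-outcome is one under $P^+$ and zero under $P^-$. Treatments follow the design, and other response components take any permitted values. Both distributions are in $\mathcal P$ and within total variation $q$ of $P$.

Window $t_0$ has an event under $P^+$ only. Every other open window has an event under both, so its conditional expected payment is its current weight divided by $T$ under both. Windows starting after $v$ contribute between zero and one to the conditional mean of each $\xi^a$. Hence
$$\theta_a(P^+)-\theta_a(P^-)\ge\tau\mu_a-q,\qquad|\theta_{1-a}(P^+)-\theta_{1-a}(P^-)|\le q.\tag{F.1}$$

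Let $Q^\pm=(1-\lambda)P+\lambda P^\pm$, with $\lambda=\frac14\min(1,u/q)$. Both risks under $Q^\pm$ lie in $[3\theta_{\min}/4,1]$. Using $B\ge5/(\tau\theta_{\min})$,
$$|\beta(Q^+)-\beta(Q^-)|\ge\lambda\Big(\tau\mu_a-q-\frac{4q}{3\theta_{\min}}\Big)\ge\frac{\lambda\tau\mu_a}2\ge\frac\tau{16}\min\{\mu(B),uB\}.$$
One of these two values is at distance at least $\frac\tau{32}\min\{\mu(B),uB\}$ from $\beta(P)$. This last quantity is less than one, since (F.1) implies $\tau\mu_a\le2$. By Lemma 2, a valid interval contains both that value and $\beta(P)$ with $P^n$-probability at least $1/3-\alpha\ge1/12$. The lower bound follows.

**Comparison.** Take
$$B=\max\Big\{\frac5{\tau\theta_{\min}},\ \frac{400\,\mathcal L_n^*(P)}{\tau u}\Big\}.$$
Then $uB>384\mathcal L_n^*(P)/\tau$, so the lower bound forces $\mu(B)\le384\mathcal L_n^*(P)/\tau$. Substitution into the upper bound completes the proof. ∎

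## G. Proof of Equation (5)

Write $k=k_n$, so that $(\bar p\bar q)^k\asymp u$ and $\bar q^k\asymp u^\gamma$. Let $F$ be the event that the first $k$ treatments and the first $k$ sub-outcomes are all zero. Then $P(F)\le u/2$.

Stopping when $F$ is observed gives $\kappa\ge\bar q^k(1-\bar q^{\Delta-k})\ge q\bar q^k$. Conversely, $\xi\le\bar p^{-k}+\xi1_F$, so $\kappa\le u\bar p^{-k}+\bar q^k\lesssim\bar q^k$. Hence $\kappa\asymp u^\gamma$.

The increment of $\phi$ following decision point $j$ is $\bar p^{-j}\bar q^{\Delta-j}(R_{j+1}-q)$ if there has been no treatment or earlier event, and zero otherwise. Its variance is $q\bar q^{2\Delta}(\bar p\bar q)^{-j}$. Summing over $j\le\Delta$ gives $\operatorname{Var}\phi\asymp(\bar q/\bar p)^\Delta$.

Off $F$, only the first $k$ increments can be nonzero, and their total variance is $O(\bar q^{2\Delta}/u)$. Thus
$$E\min(u^2\phi^2/s^2,1)\le u/2+O(u\bar q^{2\Delta}/s^2),$$
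which gives $s_n\lesssim\bar q^\Delta\le\bar q^k$. Theorem 4 now yields (5). ∎
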